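# Choosing a Kernel in the $C^*$-Order: the Price of Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a predictor in a reproducing kernel Hilbert $C^*$-module (RKHM) is an element of a $C^*$-algebra, so predictors are only partially ordered. We ask what it costs to compete, in this order, with $M$ candidate kernels at once. For $T$ rounds of scalar online prediction, the classical cost is of order $\sqrt T+\log M$. We prove that over the $p\times p$ matrices, with $M\le T^{0.99}$, it is of order
$$\sqrt{T\,\min\{M,\ 1+\log p/\log T\}}.$$
In large algebras the cost is therefore $\sqrt{MT}$, and gradient descent with the sum of the kernels is optimal. This already happens for linear kernels on circulant inputs. For independent samples, we determine the sample complexity of the same problem, up to universal constants, for every finite-dimensional $C^*$-algebra.

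## 1 INTRODUCTION

It has been known since the work of Vovk (1990) that choosing among predictors is cheap. Under the squared loss, one can predict any bounded sequence as well as the best of $M$ given predictors, at a total extra loss of $O(\log M)$ (Cesa-Bianchi and Lugosi, 2006). Competing with the unit ball of a reproducing kernel Hilbert space for $T$ rounds costs $O(\sqrt T)$ (Cesa-Bianchi et al., 1996). Together, these facts give the cost $O(\sqrt T+\log M)$ for $M$ candidate kernels.

In an RKHM, the kernel takes values in a $C^*$-algebra (Hashimoto et al., 2021). Hashimoto, Ikeda, and Kadri (2023a) developed supervised learning in this setting. They minimize an algebra-valued squared loss in the order of the algebra. They also enlarge the commutative algebra of circulant matrices, which contains the inputs, to a full matrix algebra, which contains the kernel parameters. These parameters have to be chosen from data. However, there is usually no best candidate in the order. In fact, two Hermitian matrices have a greatest lower bound only if they are comparable (Kadison, 1951).

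We therefore ask whether a learner can be nearly as good as all the candidates in the $C^*$-order, and how enlarging the algebra changes the cost. To our knowledge, this question has not been studied. We obtain the following results.

- We determine the minimax regret in terms of $M$, $T$, and the largest dimension of an irreducible representation of the algebra (Theorem 3.2). As this dimension grows, the dependence on $M$ changes from an additive $\log M$ to a factor $\sqrt M$.
- We show that regret of order $\sqrt{MT}$ is unavoidable even against $M+1$ fixed predictors (Proposition 4.1). Thus the logarithmic guarantee for expert advice has no dimension-free noncommutative version.
- We determine the sample complexity for independent data (Theorem 6.1). At accuracy $\epsilon$, enlarging the circulant matrices to all $p\times p$ matrices changes the cost of the dimension from $\log p/\epsilon$ to $\log p/(\epsilon^2\log(1/\epsilon))$.

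Section 2 fixes the notation, and Section 3 states the problem and the main theorem. Sections 4 and 5 present the lower bound and the algorithms. Section 6 treats independent data, and Section 7 discusses related methods. The proofs are collected in the Appendix.

## 2 PRELIMINARIES

### 2.1 $C^*$-Algebra and Its Order

Let $\mathcal A$ be a nonzero unital $C^*$-algebra. We write $|a|^2=a^*a$ and $\operatorname{Re}a=(a+a^*)/2$, and $a\le_{\mathcal A}b$ means that $b-a$ is positive. A *contraction* is an element of norm at most one.

**Definition 2.1.** The *degree* $d(\mathcal A)\in\mathbb N\cup\{\infty\}$ is the supremum of the dimensions of the irreducible representations of $\mathcal A$.

**Example 2.2.** A finite-dimensional $\mathcal A$ is a direct sum of matrix algebras, called blocks, and $d(\mathcal A)$ is the largest block size. Thus $d(\mathbb C^{p\times p})=p$. The circulant algebra $Circ(p)$ consists of the matrices that are diagonal in the Fourier basis. It has $p$ blocks and degree $1$.

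The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2 Reproducing Kernel Hilbert $C^*$-Module

A map $k:\mathcal X\times\mathcal X\to\mathcal A$ is a positive definite kernel if every Gram matrix $[k(x_i,x_j)]$ is positive in $\mathcal A^{n\times n}$. Put $\phi(x)=k(\cdot,x)$. The RKHM $\mathcal M_k$ is the completion of the finite sums $\sum_i\phi(x_i)c_i$, $c_i\in\mathcal A$, for the inner product $\langle\phi(x)a,\phi(x')b\rangle=a^*k(x,x')b$. Its elements satisfy $f(x)=\langle\phi(x),f\rangle$. We write $|f|^2=\langle f,f\rangle$ and $\|f\|=\|\langle f,f\rangle\|^{1/2}$.

We call $k$ *normalized* if $\|k(x,x)\|\le1$ for all $x$.

**Remark 2.3.** Every contraction-valued function $f$ belongs to the unit ball of the RKHM of a normalized kernel. Adjoin a point $x_0$ with $f(x_0)=1_{\mathcal A}$ and put $k(x,x')=f(x)f(x')^*$. Then $f=\phi(x_0)$.

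## 3 KERNEL SELECTION IN THE $C^*$-ORDER

### 3.1 Problem Setting

Let $k_1,\dots,k_M$ be normalized kernels on $\mathcal X$, and let $\mathcal F$ be the union of the unit balls of their RKHMs. In round $t=1,\dots,T$, the learner sees $x_t\in\mathcal X$, predicts an arbitrary $\hat y_t\in\mathcal A$, and then sees a contraction $y_t\in\mathcal A$. Its goal is
$$\sum_{t=1}^T|\hat y_t-y_t|^2\ \le_{\mathcal A}\ \sum_{t=1}^T|f(x_t)-y_t|^2+R\,1_{\mathcal A}\qquad\text{for all }f\in\mathcal F.\tag{1}$$
For matrices, this asks for regret at most $R$ under the loss $\|(\hat y-y)v\|^2$ for every unit vector $v$. The best kernel may depend on $v$.

**Definition 3.1.** The *minimax regret* $V(\mathcal A,M,T)$ is the infimum of the $R\ge0$ with the following property: for every $\mathcal X$ and every $M$ normalized kernels on it, some deterministic learner achieves (1) on all sequences.

### 3.2 Minimax Regret

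**Theorem 3.2.** *Let $M\ge1$ and $T\ge2$, and put*
$$\kappa=\min\Big\{M,\ 1+\frac{\log d(\mathcal A)}{\log T}\Big\},\qquad \Psi=\min\big\{T,\ \log M+\sqrt{\kappa T}\big\}.$$

1. *For every $\mathcal A$, we have $V(\mathcal A,M,T)\ge c\Psi$.*
2. *If $\kappa=M$, or if $\mathcal A$ is finite-dimensional and $\kappa\le T^{0.99}$, then $V(\mathcal A,M,T)\le C\Psi$.*
3. *For every finite-dimensional $\mathcal A$, we have $V(\mathcal A,M,T)\le C\Psi\sqrt{\log T}$.*

Any fixed exponent below $1$ can replace $0.99$, with a different constant. For $M\le T^{0.99}$, the theorem gives the following rates.

| Algebra | Order of the minimax regret |
|---|---|
| $\mathbb C$ or $Circ(p)$ | $\sqrt T$ |
| $\mathbb C^{p\times p}$ with $p\le T$ | $\sqrt T$ |
| $\mathbb C^{p\times p}$ with $T\le p\le T^M$ | $\sqrt{T\log p/\log T}$ |
| $\mathbb C^{p\times p}$ with $p\ge T^M$, or any algebra of infinite degree | $\sqrt{MT}$ |

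## 4 LOWER BOUND

The hard instance uses the linear kernels of Hashimoto et al. (2023a),
$$k_j(x,x')=a_j^*x^*x'a_j,$$
where $x,x'$ are contractions in $Circ(p)$ and $a_j\in\mathbb C^{p\times p}$. The task is thus to choose among finitely many values of the kernel parameter.

**Proposition 4.1.** *Let $K,L\ge1$ be integers, $T=KL^2$, and $p=K(1+KL)^K$. There exist contractions $a_1,\dots,a_K\in\mathbb C^{p\times p}$, functions $f_j$ in the unit ball of $\mathcal M_{k_j}$, circulant contractions $x_1,\dots,x_T$, and a distribution on sequences of contractions $y_1,\dots,y_T$ such that, with $f_0=0$, every learner satisfies*
$$\mathrm E\max_{0\le j\le K}\lambda_{\max}\Big(\sum_{t=1}^T\big(|\hat y_t-y_t|^2-|f_j(x_t)-y_t|^2\big)\Big)\ \ge\ \frac{\sqrt{KT}}{140}.$$

The construction hides orthogonal vectors $v_1,\dots,v_K$ such that $f_j$ predicts the mean output exactly on $v_j$. To follow every $f_j$ on its own vector, the learner must send $K$ orthonormal vectors close to one common unit vector. A prediction is a linear operator, so it then stretches their normalized sum by about $\sqrt K$. In that direction, it loses heavily to the zero predictor.

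**Remark 4.2.** The outputs do not depend on the predictions, so the bound also holds for randomized learners. With $K=1$, it shows that two fixed predictors can force regret of order $\sqrt T$. If the outputs and the predictors take values in $Circ(p)$, scalar aggregation in each Fourier component gives regret $O(\log M)$ against $M$ fixed predictors.

## 5 LEARNING ALGORITHMS

### 5.1 The Sum Kernel

The first algorithm is gradient descent with $k=\sum_jk_j$. The analysis of Cesa-Bianchi et al. (1996) carries over to the $C^*$-order.

**Proposition 5.1.** *Let $M\le T$ and $\eta=1/(2\sqrt{MT})$. For every $\mathcal A$, the predictions $\hat y_t=\eta\sum_{s<t}k(x_t,x_s)(y_s-\hat y_s)$ achieve (1) with $R=8\sqrt{MT}$.*

### 5.2 Algebras of Small Degree

When the degree is small, we can do better.

**Proposition 5.2.** *Let $\mathcal A$ be finite-dimensional, and let $\ell=\log(d(\mathcal A)(T+2))$. There is a learner that predicts contractions and achieves (1) with*
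$$R=C\Big(\log M+\ell+\sqrt{\frac{T\ell}{\log(e+T/\ell)}}\Big).$$

The logarithm in the denominator is needed to match Proposition 4.1. It comes from the following refinement of the matrix multiplicative weights inequality. For operators $\Delta,\xi$ between the same two Hilbert spaces, and for a self-adjoint operator $Z$, put
$$\Gamma(\Delta,\xi)=2\operatorname{Re}(\Delta^*\xi)-\tfrac14\Delta^*\Delta,\qquad \lambda_+(Z)=\sup_{\|u\|\le1}\langle u,Zu\rangle .$$

**Lemma 5.3.** *There are universal constants $\eta_0\in(0,1/2)$ and $C_0\ge1$ with the following property. Let $\Delta_t,\xi_t$ $(t\le T)$ have norm at most $4$ and vanish on the orthogonal complement of a common subspace of dimension less than $D\in\mathbb N$. For $0<\eta\le\eta_0$, define*
$$Z_t=\sum_{s\le t}\Gamma(\Delta_s,\xi_s),\qquad \rho_t=\frac{e^{\eta Z_{t-1}}}{D+\operatorname{tr}(e^{\eta Z_{t-1}}-I)},\qquad X_t=2\operatorname{Re}\operatorname{tr}(\xi_t\rho_t\Delta_t^*).\tag{2}$$
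*Then $|X_t|\le32$ and*
$$\lambda_+(Z_T)\le B+512\sum_{t=1}^T\log\Big(1+\frac{X_t}{512}\Big),\qquad\text{where }B=\frac{\log D}{\eta}+\frac{C_0T\eta}{\log(1/\eta)}.\tag{3}$$

The quantities in (2) can be computed without knowing the common subspace in advance.

We now describe the learner for $\mathcal A=\mathbb C^{d\times d}$. For a general finite-dimensional algebra, we run it separately in each block.

Let $H_j=\mathcal M_{k_j}\otimes_{\mathcal A}\mathbb C^d$ be the Hilbert space with inner product $\langle f\otimes v,g\otimes v'\rangle=v^*\langle f,g\rangle v'$. Define contractions $\varphi_j(x):\mathbb C^d\to H_j$ by $\varphi_j(x)v=\phi_j(x)\otimes v$. Then
$$f(x)v=\varphi_j(x)^*(f\otimes v),\qquad \|f\otimes v\|\le\|f\|\|v\|.$$
For $a\in\mathbb C^{d\times d}$, put
$$\Delta_{j,t}(a)=[\,-a,\ \varphi_j(x_t)^*\,]:\ \mathbb C^d\oplus H_j\to\mathbb C^d.$$
The learner keeps one copy of (2) for each kernel, with $D=d(T+2)$, and starts with weights $w_{j,1}=1$. Round $t$ has two steps.

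1. Predict the unique minimizer of the strictly convex quadratic problem
$$\hat y_t=\operatorname*{arg\,min}_{\|a\|\le1}\ \sum_{j=1}^Mw_{j,t}\operatorname{tr}\big(\Delta_{j,t}(a)\,\rho_{j,t}\,\Delta_{j,t}(a)^*\big).\tag{4}$$
2. Update the $j$th copy of (2) with $\Delta_{j,t}=\Delta_{j,t}(\hat y_t)$ and $\xi_{j,t}=[\,y_t-\hat y_t,\ 0\,]$. Set $w_{j,t+1}=w_{j,t}(1+X_{j,t}/512)$.

## 6 SAMPLE COMPLEXITY

We now let the examples be independent copies of a pair $(x,y)$ with $\|y\|\le1$. We assume that the kernels are measurable and that their RKHMs are separable. Put $\mathcal R(f)=\mathrm E|f(x)-y|^2$. A function $\hat f:\mathcal X\to\mathcal A$ is *$\epsilon$-good* if
$$\mathcal R(\hat f)\le_{\mathcal A}\mathcal R(f)+\epsilon1_{\mathcal A}\qquad\text{for all }f\in\mathcal F.$$
Let $n(\mathcal A,M,\epsilon)$ be the least sample size for which, given any $M$ normalized kernels, some learner returns an $\epsilon$-good function with probability at least $1/2$ under every distribution.

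**Theorem 6.1.** *There is a universal $\epsilon_0>0$ with the following property. If $\mathcal A$ is finite-dimensional, with $m$ blocks and degree $d$, and $0<\epsilon\le\epsilon_0$, then*
$$n(\mathcal A,M,\epsilon)\ \asymp\ \frac{\log(Mm)}{\epsilon}+\frac1{\epsilon^2}\Big(1+\frac{\log d}{\log(1/\epsilon)}\Big).$$
*The upper bound holds with success probability $1-\delta$ if $\log(Mm)$ is replaced by $\log(Mm/\delta)$.*

**Example 6.2.** For a single kernel,
$$n(Circ(p),1,\epsilon)\asymp\frac1{\epsilon^2}+\frac{\log p}{\epsilon},\qquad n(\mathbb C^{p\times p},1,\epsilon)\asymp\frac1{\epsilon^2}+\frac{\log p}{\epsilon^2\log(1/\epsilon)}.$$

Both quantities are unbounded in $p$, whereas the regret in Proposition 5.1 does not depend on $p$. Hence there is no dimension-free conversion of regret bounds into risk bounds that hold in the $C^*$-order with high probability.

## 7 CONNECTION WITH EXISTING METHODS

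### 7.1 Connection with Bounds for RKHM and Matrix Losses

For a fixed $\mathbb C^{p\times p}$-valued kernel, Hashimoto et al. (2023a) bound the trace of the generalization gap by $O(p/\sqrt n)$. Hashimoto et al. (2023b) compare the operator norms of the true and empirical risks, with an error of order $\sqrt{p/n}$ in the worst case. These are upper bounds on scalar summaries of the risk. Theorem 6.1 controls the excess risk in every direction, depends logarithmically on $p$, and has a matching lower bound.

Audiffren and Kadri (2013) study online learning with several operator-valued kernels under a scalar loss. Comparing matrix-valued quadratic risks in the positive semidefinite order has a precedent in the estimation of a Gaussian mean matrix (Abu-Shanab et al., 2012; Matsuda and Strawderman, 2022).

### 7.2 Connection with Expert Advice

The closest earlier problem is the multiobjective prediction game of Chernov and Vovk (2009). For binary outcomes, they compete with $M$ experts under $N$ mixable proper losses at once, with regret $O(\log(MN))$. Inequality (1) involves a continuum of proper losses, one for each unit vector. A net of these vectors has exponential size in $p$, so counting losses does not yield a logarithmic dependence on $p$.

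Our second algorithm combines known ideas. The operators $\rho_t$ are matrix exponential weights (Tsuda et al., 2005), the weights $w_{j,t}$ follow the product rule of Cesa-Bianchi et al. (2007), and (4) is a form of defensive forecasting (Chernov and Vovk, 2009). The usual analysis of matrix exponential weights gives a term $T\eta$. Lemma 5.3 improves it to $T\eta/\log(1/\eta)$ by using the one-sided term $-\Delta^*\Delta/4$. The proof of Theorem 6.1 adapts the offset symmetrization of Liang et al. (2015). The lower bounds use the methods of Assouad and Fano (Tsybakov, 2009).

## 8 CONCLUSION

The cost of choosing among kernels in the $C^*$-order is governed by the degree of the algebra. When the degree is large, the logarithmic dependence on the number of candidates is lost, and summing the kernels is optimal for online prediction. With independent data, the dependence on the number of candidates stays logarithmic, but a dependence on the degree is unavoidable.

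Two cases of the online problem remain incomplete. When both $M$ and $\log d(\mathcal A)$ are nearly linear in $T$ or larger, our bounds can differ by a factor of order $\sqrt{\log T}$. We also have not extended Proposition 5.2 to infinite-dimensional algebras of finite degree.

## APPENDIX

## A Proofs for Online Prediction

### Proof of Proposition 4.1

**Construction.** Let $W$ have an orthonormal basis consisting of $b_0$ and $b_{i,h}$ for $1\le i\le L$, $1\le h\le K$. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb C^K$. Identify $\mathbb C^p$ with $\mathbb C^K\otimes W^{\otimes K}$ so that the Fourier basis corresponds to the product basis. The operators that are diagonal in the product basis are then circulant.

Put $\omega=e^{2\pi\sqrt{-1}/K}$, and define $U$ on $W$ by $Ub_0=b_0$ and $Ub_{i,h}=\omega^hb_{i,h}$. Let $\Pi_i$ be the projection onto $\operatorname{span}\{b_{i,h}:h\le K\}$, and let $\Pi_{r,i}$ be $\Pi_i$ acting on the $r$th copy of $W$. For $1\le r,j\le K$, put
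$$Q_r=\sum_{l=1}^Ke_le_l^*\otimes(U^{-l})^{\otimes(r-1)}\otimes I^{\otimes(K-r+1)},\qquad a_j=e_je_1^*\otimes I,\qquad f_j(x)=a_j^*x^*.$$
The operator $Q_r$ is a diagonal unitary. The projection $a_ja_j^*$ is diagonal, so it commutes with every input. Hence $f_j=k_j(\cdot,I)a_j^*$, and $\|f_j\|\le1$.

For $\sigma\in\{\pm1\}^K$, let $S_{r,i}(\sigma)$ act on $\mathbb C^K$ and the $r$th copy of $W$ by
$$e_j\otimes b_0\mapsto e_1\otimes\frac1{\sqrt K}\sum_{h=1}^K\sigma_h\omega^{jh}b_{i,h},\qquad e_j\otimes b_{i',h}\mapsto0\quad\text{for all }i',h.$$
The images of the vectors $e_j\otimes b_0$ are orthonormal, so $S_{r,i}(\sigma)$ is a contraction.

Put $\beta=(32L)^{-1/2}$, and draw independent uniform signs $s=(s_{r,i,h})$, for $r,h\le K$ and $i\le L$. Divide the rounds into $KL$ phases of length $L$, indexed by $(r,i)$ in lexicographic order. In round $t$ of phase $(r,i)$, draw signs $\sigma_{t,h}$ with means $\beta s_{r,i,h}$, independently over $t$ and $h$ given $s$. Set
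$$x_t=(\Pi_{r,i}Q_r)^*,\qquad y_t=S_{r,i}(\sigma_t)Q_r .$$
The conditional mean $\mu_t=\mathrm E[y_t\mid s]=\beta S_{r,i}(s_{r,i,\cdot})Q_r$ has norm $\beta$.

It suffices to consider deterministic learners. Let $R$ be the expectation in the statement. Given $s$, the output $y_t$ is independent of the past. Thus, for every unit vector $v$ that depends only on $s$, and every $0\le j\le K$,
$$R\ge\sum_{t=1}^T\mathrm E\big[\|(\hat y_t-\mu_t)v\|^2-\|(f_j(x_t)-\mu_t)v\|^2\big].\tag{5}$$

**Step 1: comparison with zero.** For $j=0$, the expression in brackets is at least $\|\hat y_tv\|^2-2\beta\|\hat y_tv\|\ge\frac12\|\hat y_tv\|^2-2\beta^2$. Therefore every such $v$ satisfies
$$\sum_{t=1}^T\mathrm E\|\hat y_tv\|^2\le2R+4\beta^2T.\tag{6}$$

**Step 2: comparison with $f_j$.** Put $\alpha^2=(1+L\beta^2)^{-1}=32/33$, and define the unit vectors
$$\psi_r=\alpha\Big(b_0+\frac{\beta}{\sqrt K}\sum_{i,h}s_{r,i,h}b_{i,h}\Big),\qquad v_j=e_j\otimes U^j\psi_1\otimes\dots\otimes U^j\psi_K.$$
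We write $\psi_{<r}$ and $\psi_{>r}$ for the tensor products of the earlier and later $\psi$'s, and let $U^j$ act on them factorwise. In phase $(r,i)$,
$$\mu_tv_j=e_1\otimes\psi_{<r}\otimes\Pi_iU^j\psi_r\otimes U^j\psi_{>r}=f_j(x_t)v_j .$$
Using $v=v_j$ in (5) and averaging over $j\ge1$, we obtain
$$R\ge\sum_{t=1}^TG_t,\qquad\text{where }G_t=\frac1K\sum_{j=1}^K\mathrm E\|(\hat y_t-f_j(x_t))v_j\|^2.\tag{7}$$

**Step 3: the current signs remain uncertain.** Fix a round $t$ in phase $(r,i)$. Condition on all $\sigma_{t'}$ with $t'<t$, and on the coordinates of $s$ belonging to the other phases. This fixes $\hat y_t$. The signs $s_{r,i,h}$ are conditionally independent, with means
$$\bar s_h=\tanh(N_h\operatorname{artanh}\beta),$$
where $N_h$ is the sum of $\sigma_{t',h}$ over the earlier rounds of this phase. Since $\operatorname{artanh}\beta\le2\beta$,
$$\mathrm E\bar s_h^2\le4\beta^2(L+L^2\beta^2)\le\tfrac14.$$

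The vector $v_j$ is affine in these $K$ signs. The coefficient of $s_{r,i,h}$ is $\alpha\beta K^{-1/2}\omega^{jh}z_{j,h}$, where
$$z_{j,h}=e_j\otimes U^j\psi_{<r}\otimes b_{i,h}\otimes U^j\psi_{>r}.$$
A conditional second moment is at least the conditional variance, so
$$G_t\ge\frac{\alpha^2\beta^2}{K^2}\sum_{j,h}\mathrm E\big[(1-\bar s_h^2)\,\|(\hat y_t-f_j(x_t))z_{j,h}\|^2\big].\tag{8}$$

**Step 4: linearity of the prediction.** The vector $\psi_{>r}$ is independent of $(\hat y_t,\bar s_h,\psi_{<r})$. Its second moment $\mathrm E[\psi_{>r}\psi_{>r}^*]$ is diagonal, so $U^j\psi_{>r}$ has the same second moment. We may therefore replace $z_{j,h}$ in (8) by
$$z'_{j,h}=e_j\otimes U^j\psi_{<r}\otimes b_{i,h}\otimes\psi_{>r}.$$
For fixed $h$, these vectors are orthonormal. Moreover,
$$f_j(x_t)z'_{j,h}=e_1\otimes\psi_{<r}\otimes b_{i,h}\otimes\psi_{>r}=:g_h$$
is a unit vector that does not depend on $j$.

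Put $u_{r,i,h}=K^{-1/2}\sum_jz'_{j,h}$. This is a unit vector that depends only on $s$, and it is the same for all rounds of the phase. By convexity and the inequality $\|a-g\|^2\ge\frac12\|g\|^2-\|a\|^2$,
$$\frac1K\sum_j\|\hat y_tz'_{j,h}-g_h\|^2\ge\Big\|\frac{\hat y_tu_{r,i,h}}{\sqrt K}-g_h\Big\|^2\ge\frac12-\frac{\|\hat y_tu_{r,i,h}\|^2}{K}.$$
Since $0\le1-\bar s_h^2\le1$ and $\mathrm E[1-\bar s_h^2]\ge3/4$, inequality (8) gives
$$G_t\ge\alpha^2\beta^2\Big(\frac38-\frac1{K^2}\sum_{h=1}^K\mathrm E\|\hat y_tu_{r,i,h}\|^2\Big).$$

**Step 5: summation.** Sum over $t$, and apply (6) to each of the $K^2L$ vectors $u_{r,i,h}$. By (7) and $L\beta^2=1/32$,
$$\frac{33}{32}R\ \ge\ \frac38\beta^2T-L\beta^2(2R+4\beta^2T)=\frac14\beta^2T-\frac R{16}.$$
Since $\beta^2T=KL/32$, we conclude that $R\ge KL/140=\sqrt{KT}/140$. $\square$

### Proof of Proposition 5.1

Work in the module $\bigoplus_j\mathcal M_{k_j}$, and put $\Phi(x)=(\phi_j(x))_j$. Let $\xi_t=y_t-\hat y_t$ and $g_t=\eta\sum_{s<t}\Phi(x_s)\xi_s$, so that $\hat y_t=\langle\Phi(x_t),g_t\rangle$. Regard $f\in\mathcal F$ as an element of the direct sum, and put $r_t=y_t-f(x_t)$. Then
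$$\begin{aligned}|g_{t+1}-f|^2-|g_t-f|^2&=2\eta\operatorname{Re}\big(\xi_t^*(r_t-\xi_t)\big)+\eta^2\xi_t^*k(x_t,x_t)\xi_t\\&\le_{\mathcal A}\eta\big(|r_t|^2-(1-\eta M)|\xi_t|^2\big).\end{aligned}$$
Summing gives $(1-\eta M)\sum_t|\xi_t|^2\le_{\mathcal A}\sum_t|r_t|^2+\eta^{-1}1_{\mathcal A}$. Since $\|r_t\|\le2$ and $\eta M\le1/2$, inequality (1) holds with
$$R=\frac{4\eta MT+\eta^{-1}}{1-\eta M}\le8\sqrt{MT}.\qquad\square$$

### Proof of Lemma 5.3

Restrict the operators to the common subspace and pad them with zeros, so that their domain has dimension $D$. This does not change $X_t$. Now $\rho_t=e^{\eta Z_{t-1}}/\operatorname{tr}e^{\eta Z_{t-1}}$ has trace one, which gives $|X_t|\le32$.

Put $F_t=\eta^{-1}\log\operatorname{tr}e^{\eta Z_t}$. Then $F_0=\eta^{-1}\log D$. The padding gives $Z_T$ a zero eigenvalue, so $\lambda_+(Z_T)\le F_T$.

Fix $t$ and omit it from $\rho,\Delta,\xi,X$. Put $\Gamma=\Gamma(\Delta,\xi)$ and $q=\operatorname{tr}(\rho\Delta^*\Delta)$. Work in an eigenbasis of $\rho$, with eigenvalues $\rho_a$, and let
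$$\Lambda(x,y)=\int_0^1x^uy^{1-u}\,du=\frac{x-y}{\log x-\log y}$$
be the logarithmic mean, with $\Lambda(x,x)=x$.

The term of order $n$ in the Dyson expansion of $\operatorname{tr}e^{\eta Z_t}/\operatorname{tr}e^{\eta Z_{t-1}}$ is the integral of $\eta^n\operatorname{tr}(\rho^{u_0}\Gamma\rho^{u_1}\cdots\Gamma\rho^{u_n})$ over the simplex $\sum u_i=1$, which has volume $1/n!$. By Hölder's inequality, its modulus is at most $(\eta\|\Gamma\|)^n/n!$. Since $\|\Gamma\|\le36$,
$$\frac{\operatorname{tr}e^{\eta Z_t}}{\operatorname{tr}e^{\eta Z_{t-1}}}\le1+\eta\Big(X-\frac q4\Big)+\frac{\eta^2}2\sum_{a,b}\Lambda(\rho_a,\rho_b)|\Gamma_{ab}|^2+C\eta^3.\tag{9}$$

For every $\gamma>1$,
$$\Lambda(x,y)\le\frac{x}{\log\gamma}+\gamma y.$$
Indeed, if $x\le\gamma y$, then $\Lambda(x,y)\le\max\{x,y\}\le\gamma y$. Otherwise $\log x-\log y\ge\log\gamma$.

Write $\Gamma=\zeta^*\Delta+\Delta^*\zeta$ with $\zeta=\xi-\Delta/8$. Since $\Lambda$ is symmetric,
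$$\begin{aligned}\sum_{a,b}\Lambda(\rho_a,\rho_b)|\Gamma_{ab}|^2&\le4\sum_{a,b}\Lambda(\rho_a,\rho_b)|(\zeta^*\Delta)_{ab}|^2\\&\le\frac{4\operatorname{tr}(\rho\,\zeta^*\Delta\Delta^*\zeta)}{\log\gamma}+4\gamma\operatorname{tr}(\rho\,\Delta^*\zeta\zeta^*\Delta)\ \le\ \frac{C}{\log\gamma}+C\gamma q.\end{aligned}$$
Take $\gamma=\eta^{-1/2}$ and use $\log x\le x-1$ in (9). If $\eta_0$ is small enough, then
$$F_t-F_{t-1}\le X-\frac q4+C\eta^{1/2}q+\frac{C_0\eta}{\log(1/\eta)}\le X-\frac q8+\frac{C_0\eta}{\log(1/\eta)}.$$
The Cauchy–Schwarz inequality gives $X^2\le64q$. Since $z-z^2\le\log(1+z)$ for $|z|\le1/2$,
$$X-\frac q8\le X-\frac{X^2}{512}\le512\log\Big(1+\frac X{512}\Big).$$
Summing over $t$ proves (3). $\square$

### Proof of Proposition 5.2

Both (1) and the unit balls decompose over the blocks, and we may use the value $D=d(\mathcal A)(T+2)$ in every block. So let $\mathcal A=\mathbb C^{d\times d}$.

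We have $\|\Delta_{j,t}\|\le\sqrt2$ and $\|\xi_{j,t}\|\le2$. For each $j$, these operators vanish on the orthogonal complement of $\mathbb C^d\oplus\sum_t\operatorname{ran}\varphi_j(x_t)$, a subspace of dimension at most $d(T+1)<D$. Thus Lemma 5.3 applies.

The segment from $\hat y_t$ to $y_t$ is feasible in (4), and
$$\Delta_{j,t}(\hat y_t+\tau(y_t-\hat y_t))=\Delta_{j,t}-\tau\xi_{j,t}.$$
The derivative of the objective at $\tau=0$ is therefore $-\sum_jw_{j,t}X_{j,t}$, and it must be nonnegative. Hence the sum of the weights never increases. The weights are positive, so $w_{j,T+1}\le M$. By (3),
$$\lambda_+(Z_{j,T})\le B+512\log M.\tag{10}$$

Let $f$ be in the unit ball of $\mathcal M_{k_j}$, let $\|v\|=1$, and put $u=(v,f\otimes v)$. Then $\|u\|^2\le2$, $\Delta_{j,t}u=(f(x_t)-\hat y_t)v$, and $\xi_{j,t}u=(y_t-\hat y_t)v$. Therefore
$$\|(\hat y_t-y_t)v\|^2-\|(f(x_t)-y_t)v\|^2=\big\langle u,\big(2\operatorname{Re}(\Delta_{j,t}^*\xi_{j,t})-\Delta_{j,t}^*\Delta_{j,t}\big)u\big\rangle.\tag{11}$$
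The right side is at most $\langle u,\Gamma(\Delta_{j,t},\xi_{j,t})u\rangle$. By (10), inequality (1) holds with $R=2B+1024\log M$.

It remains to choose $\eta$. Put $\nu=T/\ell$. If $\nu$ exceeds a sufficiently large constant, take $\eta=\sqrt{(\log\nu)/\nu}$. Then $\eta\le\eta_0$ and $\log(1/\eta)\ge\frac14\log\nu$, so $B\le C\sqrt{T\ell/\log(e+\nu)}$. Otherwise take $\eta=\eta_0$, which gives $B\le C\ell$. $\square$

### Proof of Theorem 3.2

Write $d=d(\mathcal A)$ and $V=V(\mathcal A,M,T)$.

**Upper bounds.** Predicting zero gives $V\le T$. Together with Proposition 5.1, this settles the case $\kappa=M$.

If $\kappa<M$, then $\ell\le\log d+2\log T\le2\kappa\log T$. For finite-dimensional $\mathcal A$, Proposition 5.2 and $V\le T$ give $V\le C\min\{T,\log M+\sqrt{T\ell}\}$, which proves part 3. If in addition $\kappa\le T^{0.99}$, then $\log(e+T/\ell)\ge c\log T$ and $\ell\le C\sqrt{\kappa T}$. Proposition 5.2 then gives part 2.

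**Scalar lower bounds.** The quantity $V$ is nondecreasing in $M$. It is also nondecreasing in $T$, since we can append rounds in which the output and all kernels vanish. For scalar outputs, applying a state to the predictions turns a learner over $\mathcal A$ into a scalar learner with the same guarantee. The following two classical examples therefore apply to every $\mathcal A$. In both, the outputs are independent uniform signs, so the learner's expected loss is at least $1$ per round.

First, use $T'=\min\{T,\lfloor\log_2M\rfloor\}$ rounds, and take all $2^{T'}$ sign sequences as predictors (Remark 2.3). One of them has zero loss, so $V\ge T'$.

Second, let $L=\lfloor\sqrt T\rfloor$, use the kernel $\mathbf 1_{x=x'}$ on $\{1,\dots,L\}$, and present each input $L$ times. Let $N_i$ be the sum of the outputs at input $i$. The function $f(i)=\operatorname{sign}(N_i)/(2\sqrt L)$ is in the unit ball. Its loss is at most $L^2-\sum_i|N_i|/\sqrt L+L/4$. Since $\mathrm E|N_i|\ge\sqrt{L/3}$, we obtain $V\ge L/4$.

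**Noncommutative lower bound.** Put $K=\min\{M,T,\lfloor\log d/(3\log T)\rfloor\}$. If $K=0$, then $\kappa<4$, and the scalar bounds suffice. Otherwise $K\ge\min\{\kappa,T\}/8$. Put $L=\lfloor\sqrt{T/K}\rfloor$. Then $KL^2\le T$ and
$$p=K(1+KL)^K\le T^{3K}\le d.$$

Choose an irreducible representation $\pi$ of dimension at least $p$, and an isometry $J$ from $\mathbb C^p$ into its space. Kadison's transitivity theorem states that any unitary on that space agrees, on any given finite-dimensional subspace, with $\pi(u)$ for some unitary $u\in\mathcal A$ (Murphy, 1990, Theorem 5.2.2). Every contraction $b\in\mathbb C^{p\times p}$ is an average of two unitaries. Hence there is a contraction $\tilde b\in\mathcal A$ with $\pi(\tilde b)J=Jb$. For $a\in\mathcal A$ and contractions $b,b'\in\mathbb C^{p\times p}$,
$$J^*\pi(|a-\tilde b|^2)J\ge|J^*\pi(a)J-b|^2,\qquad J^*\pi(|\tilde b'-\tilde b|^2)J=|b'-b|^2.$$

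Lift the outputs and predictors of Proposition 4.1 in this way, with $\tilde0=0$. By Remark 2.3, the lifts of $f_1,\dots,f_K$ lie in the unit balls of $K$ normalized kernels, and $0$ lies in all of these balls. If a learner over $\mathcal A$ achieves (1), the matrix learner $J^*\pi(\hat y_t)J$ has regret at most $R$ against $f_0,\dots,f_K$. Thus
$$V\ge\frac{KL}{140}\ge\frac{\sqrt{KT}}{280}.$$
Combining this with the scalar bounds proves part 1. $\square$

## B Proof of Theorem 6.1

### Upper Bound

In each block, run the algorithm of Section 5.2 on the $n$ examples, with $T=n$ and $D=d(2n+2)$. Let $\hat f_t(x)$ be the prediction it would make in round $t$ if $x_t=x$. Return $\hat f=n^{-1}\sum_t\hat f_t$.

Fix a block and a kernel $j$, and omit $j$ from the notation. Draw an independent second sample $(x_t',y_t')$, and put
$$\Delta_t'=[\,-\hat f_t(x_t'),\ \varphi(x_t')^*\,],\qquad \xi_t'=[\,y_t'-\hat f_t(x_t'),\ 0\,].$$
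Given both samples before time $t$, the pairs $(\Delta_t,\xi_t)$ and $(\Delta_t',\xi_t')$ have the same distribution. Apply Lemma 5.3 to
$$\tilde\Delta_t=\begin{bmatrix}\Delta_t'\\ \Delta_t\end{bmatrix},\qquad \tilde\xi_t=\begin{bmatrix}\xi_t'-\Delta_t'/4\\ -\xi_t+\Delta_t/4\end{bmatrix}.$$
Their norms are at most $4$, and the common subspace has dimension at most $d(2n+1)<D$. Denote the resulting quantities in (2) by $\tilde Z_t,\tilde\rho_t,\tilde X_t$.

The operator $\tilde\rho_t$ depends only on the past, and exchanging the two examples at time $t$ changes the sign of $\tilde X_t$. Hence $\tilde X_t$ has conditional mean zero, and $\mathrm E\prod_t(1+\tilde X_t/512)=1$. By (3),
$$\mathrm E\,e^{\lambda_+(\tilde Z_n)/512}\le e^{B/512}.$$

Expanding the definitions gives
$$\Gamma(\Delta_t,\xi_t)+\Gamma(\tilde\Delta_t,\tilde\xi_t)=2\operatorname{Re}(\Delta_t'^*\xi_t')-\tfrac34\Delta_t'^*\Delta_t'.$$
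Therefore $Y=\sum_t\big(2\operatorname{Re}(\Delta_t'^*\xi_t')-\Delta_t'^*\Delta_t'\big)$ satisfies $Y\le Z_n+\tilde Z_n$. By (10),
$$\mathrm E\,e^{\lambda_+(Y)/512}\le Me^{2B/512}.\tag{12}$$

Let $\mathrm E'$ denote expectation over the second sample. For every $f$ in the $j$th unit ball and every unit vector $v$, convexity of the loss and identity (11) give
$$n\,\langle v,(\mathcal R(\hat f)-\mathcal R(f))v\rangle\le2\,\mathrm E'\lambda_+(Y).$$
By Jensen's inequality, (12) also holds with $\mathrm E'\lambda_+(Y)$ in place of $\lambda_+(Y)$. Apply Markov's inequality and a union bound over the $Mm$ pairs of a kernel and a block. With probability at least $1-\delta$, the function $\hat f$ is $\epsilon'$-good, where
$$\epsilon'=\frac{4\log(d(2n+2))}{\eta n}+\frac{4C_0\eta}{\log(1/\eta)}+\frac{1024\log(M^2m/\delta)}{n}.$$

Take $\eta=\epsilon\log(1/\epsilon)/(32C_0)$. If $\epsilon_0$ is small enough, then $\eta\le\eta_0$ and $\log(1/\eta)\ge\frac12\log(1/\epsilon)$, so the middle term is at most $\epsilon/4$. Since $\log(2n+2)/n$ is decreasing, the first term is at most $\epsilon/2$ whenever $n\ge C\epsilon^{-2}(1+\log d/\log(1/\epsilon))$. The last term is at most $\epsilon/4$ whenever $n\ge C\log(Mm/\delta)/\epsilon$.

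### Lower Bound

Put $\beta=100\sqrt\epsilon\le1/2$ and $L=\lfloor\beta^{-2}\rfloor$. Each family of distributions below is indexed by $s\in\{\pm1\}^N$. We draw a uniform index $i\in\{1,\dots,N\}$ and a sign $\sigma$ with mean $\beta s_i$, and the example $(x,y)$ is a fixed function of $(i,\sigma)$. Call $s,s'$ *far* if they differ in at least $0.4N$ coordinates.

Suppose that no function is $\epsilon$-good for two far vectors. The Gilbert–Varshamov argument with Hoeffding's inequality gives at least $e^{0.02N}$ pairwise far vectors, and an $\epsilon$-good function identifies $s$ among them. The law of $(i,\sigma)$ has relative entropy at most $\beta^2$ with respect to the uniform law. Fano's inequality thus gives $1/2\le(n\beta^2+\log2)/(0.02N)$. In particular,
$$n\ge cN/\epsilon\qquad\text{if }N\ge200.\tag{13}$$

Write $\mu_s(x)=\mathrm E_s[y\mid x]$, so that $\mathcal R(g)-\mathcal R(\mu_s)=\mathrm E|g(x)-\mu_s(x)|^2$. If $\mu_s\in\mathcal F$, then every $\epsilon$-good function is within $\sqrt\epsilon$ of $\mu_s$ in the seminorm $g\mapsto\|\mathrm E|g(x)|^2\|^{1/2}$.

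**The terms $\epsilon^{-2}$ and $\log M/\epsilon$.** Take $x=i$ and $y=\sigma1_{\mathcal A}$. Far vectors give means at distance at least $2\sqrt{0.4}\,\beta>2\sqrt\epsilon$. All the means lie in $\mathcal F$ if $N=L$ and we use the kernel $\mathbf 1_{x=x'}1_{\mathcal A}$. They also do if $N=\lfloor\log_2M\rfloor$ and we use the $2^N$ kernels $s_xs_{x'}1_{\mathcal A}$. In both cases, (13) applies.

**The term $\log m/\epsilon$.** Let $N=\lfloor\log_2m\rfloor$. Choose central self-adjoint unitaries $z_1,\dots,z_N$ that take all $2^N$ sign patterns on the blocks. Let $x$ be constant, $k=1_{\mathcal A}$, and $y=\sigma z_i$. Then $\mu_s=\beta N^{-1}\sum_is_iz_i$ lies in $\mathcal F$, and far vectors satisfy $\|\mu_s-\mu_{s'}\|\ge0.8\beta>2\sqrt\epsilon$. Again (13) applies.

For small $\epsilon_0$ we have $L\ge200$. If either of the other two values of $N$ is below $200$, the corresponding term is at most $C\epsilon^{-2}$ and is already covered.

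**The term involving $d$.** Let $K=\lfloor\log d/\log(L+1)\rfloor$. Since $L+1\le1/\epsilon$, we have $K+1\ge\log d/\log(1/\epsilon)$. We may assume $K\ge1$. Work in a subspace $(\mathbb C^{L+1})^{\otimes K}$ of the space of the largest block, with basis $b_0,\dots,b_L$ in each factor.

Let $N=KL$, and write the index as $x=(r,i)$ with $1\le r\le K$ and $1\le i\le L$. Put $y=\sigma\,b_ib_0^*$ and $f(x)=b_ib_i^*$, both acting on the $r$th factor. By Remark 2.3, one unit ball contains both $f$ and $0$. With $\alpha^2=(1+L\beta^2)^{-1}\ge1/2$, define
$$v_s=\bigotimes_{r=1}^K\alpha\Big(b_0+\beta\sum_{i=1}^Ls_{r,i}b_i\Big),\qquad \|g\|_s^2=\mathrm E\|g(x)v_s\|^2.$$
Then $v_s$ is a unit vector and $f(x)v_s=\mu_s(x)v_s$ for all $x$.

Suppose that $\hat f$ is $\epsilon$-good for both $s$ and $s'$. Compare it with $f$ under $s$, and with $0$ under $s'$, both times in the direction $v_s$. This gives
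$$\|\hat f-\mu_s\|_s\le\sqrt\epsilon,\qquad \|\hat f-\mu_{s'}\|_s\le\|\mu_{s'}\|_s+\sqrt\epsilon=\alpha\beta+\sqrt\epsilon.$$
If $s,s'$ are far, then
$$\|\mu_s-\mu_{s'}\|_s\ge2\sqrt{0.4}\,\alpha\beta>\alpha\beta+2\sqrt\epsilon,$$
which contradicts the triangle inequality. Hence (13) gives $n\ge cKL/\epsilon\ge cK/\epsilon^2$.

The largest of the four lower bounds is at least a quarter of their sum, which completes the proof. $\square$
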